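# Finite-Sample Validity of Posterior Bias Detection under Arbitrary Hyperpriors

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian ensemble can be checked for structural bias by adding a residual process and reading off the posterior probability that the residual is positive. When the kernel has a hyperprior, the posterior searches a large family of residual patterns, and some of them will fit the noise. We prove that this search carries no multiplicity penalty. For every hierarchical Gaussian process, a posterior $z$-score is a valid frequentist $z$-score after subtracting $C(1+R)$. Here $C$ is a universal constant, $R$ bounds the norm of the truth under the kernels in use, and the Gaussian noise must not be understated. The bound does not depend on the sample size, design, dimension or hyperprior. If only some kernels meet these conditions, the only further loss is their posterior mass. When the true bias is zero, we also prove an exact result. For any symmetric prior, Gaussian or not, whose amplitude has a nonincreasing density, the posterior sign probability is a valid $p$-value at all levels below $1/2$. Both guarantees fail completely for plug-in hyperparameters, and when the noise variance is understated by any fixed factor.

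## 1 Introduction

An ensemble inherits the errors that its base models share. Its users therefore need to know where it is systematically wrong, and how far to trust that diagnosis. The Bayesian Nonparametric Ensemble (BNE) of Liu, Paisley, Kioumourtzoglou and Coull [1] adds a Gaussian process (GP) residual $\delta$ to the ensemble and places priors on its hyperparameters. It reports bias at $x$ when the posterior probability of $\delta(x)>0$ is near $0$ or $1$.

This rule is useful only if it rarely mistakes aleatoric noise for structural error. The consistency theorem in [1] does not address this: a posterior can shrink towards zero while staying almost entirely on one side of it. There is also reason for concern. A hyperprior offers many kernels, the data favor those that resemble the observed noise, and each favored kernel may be confident about a spurious bias.

The same question arises for any hierarchical model. It is often argued that such models correct for multiple comparisons automatically [5, 6], but the available guarantees are much narrower than this claim. Supplementary Section A reviews them. In brief, finite-sample bounds are known for a fixed kernel [2]. Extending them to $M$ kernels by a union bound costs about $\sqrt{2\log M}$ standard deviations. Results for hyperpriors either assume that the truth is drawn from the prior [3], or are asymptotic and concern particular families of priors [7–10].

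This paper gives guarantees that hold for all hyperpriors at once. There are three contributions. 1) We prove a finite-sample coverage inequality for every hierarchical GP, with no term for the complexity of the hyperprior (Section 3.1). 2) We show that a nonincreasing amplitude prior makes posterior sign probabilities exactly valid under the null (Section 3.2). 3) We give examples showing what cannot be improved (Section 4), and derive error control for ensemble bias maps (Section 5).

## 2 Ensembles with a Hierarchical Residual

We start from the additive form of the model in [1], in which the calibration function is the identity. Given base predictors $f_1,\dots,f_K$ and fixed design points $x_1,\dots,x_n$,

$$
Y_i=\sum_{k=1}^K f_k(x_i)\,\omega_k+\delta(x_i)+\epsilon_i. \tag{1}
$$

**Hierarchical residual.** A hyperparameter $s$ is drawn from a probability measure $\rho$ on an arbitrary measurable space. Given $s$, we have $\delta\sim GP(0,k_s)$ and, independently, $\epsilon\sim N(0,\Gamma_s)$. In [1], $s$ consists of a length-scale and two standard deviations. It could also hold the hidden layers of a deep GP, the hidden weights of a network with a Gaussian output layer, a random forest with Gaussian leaves, or the scales of a horseshoe prior.

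**Ensemble weights.** If $\omega\mid s\sim N(0,\sigma_\omega^2I)$, let $\theta$ be the vector of regression function values in (1). If $\omega$ has a flat prior and $(f_k(x_i))_{i,k}$ has full column rank, integrating out $\omega$ projects the data onto the orthogonal complement of the base predictors. In that case, let $Y$, $\theta$ and $\epsilon$ denote the projected data, residual and noise, in orthonormal coordinates. An unbiased ensemble then has $\theta=0$, whatever its weights.

**Model summary.** Let $\xi$ be a linear target chosen in advance, such as $\delta(x)$ or a regional average of $\delta$. Both cases take the form

$$
s\sim\rho,\qquad (\xi,\theta)\mid s\ \text{ centered Gaussian},\qquad Y\mid \xi,\theta,s\sim N(\theta,\Gamma_s)\ \text{ in }\mathbb R^N. \tag{2}
$$

All covariances are measurable in $s$, and noise covariances are positive definite. We write $\Pi(\cdot\mid Y)$ for the posterior. The data actually follow $P^*=N(\theta^*,\Gamma^*)$, and the true target is a fixed number $\xi^*$. The standard normal distribution function is $\Phi$.

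## 3 Characterizing the Error Rates of the Posterior

### 3.1 Validity under an Arbitrary Hyperprior

Let $\Sigma_s$ be the covariance matrix of $(\xi,Y)$ given $s$. We measure the size of the truth under $s$ by

$$
R_s=\sup\{\langle u,(\xi^*,\theta^*)\rangle:\ u^\top\Sigma_su\le1\}.
$$

In model (1) with flat weights, Cauchy–Schwarz gives $R_s\le\|\delta^*\|_{k_s}$, the reproducing kernel Hilbert space (RKHS) norm of the true residual. With Gaussian weights it gives $R_s^2\le|\omega^*|^2/\sigma_\omega^2+\|\delta^*\|_{k_s}^2$.

Call $s$ *$R$-compatible* if $R_s\le R$ and $\Gamma_s\succeq\Gamma^*$. Let $W_R(Y)$ be the posterior probability that $s$ is $R$-compatible.

**Theorem 1 (No Multiplicity Penalty).** *There is a universal constant $C$ such that, for every model (2), every truth $(\xi^*,\theta^*,\Gamma^*)$ and all $R,z\ge0$,*

$$
P^*\Big\{\Pi(\xi\le\xi^*\mid Y)<W_R(Y)\,\Phi\big(-z-C(1+R)\big)\Big\}\le\Phi(-z).
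$$

*The same bound holds for $\Pi(\xi\ge\xi^*\mid Y)$.*

The proof is in Section B. If every $s$ is $R$-compatible, the credible interval that leaves posterior mass $\Phi(-z-C(1+R))$ in each tail has coverage at least $1-2\Phi(-z)$. For a single known kernel, $z+R$ posterior standard deviations suffice. Averaging over any family of kernels thus preserves the coefficient of $z$ and changes only the additive term.

Two cases illustrate the scope, assuming the noise is not understated. For an unbiased ensemble with flat weights, the theorem applies with $R=0$ to every hyperprior. If $k_s=k_0+k_s'$ for arbitrary random kernels $k_s'$, it applies uniformly over the RKHS ball of radius $R$ of $k_0$.

In general, fix $w_0\in(0,1]$. The interval with tail mass $w_0\Phi(-z-C(1+R))$ misses $\xi^*$ with probability at most

$$
2\Phi(-z)+P^*(W_R<w_0).
$$

Severe undercoverage therefore requires the posterior to abandon the compatible hyperparameters. This can happen, as one expects from the impossibility of honest adaptive intervals [11]. Selection among compatible hyperparameters cannot cause it.

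### 3.2 Exact Validity under an Amplitude Prior

At the null, a standard modeling choice removes the constant $C$, and Gaussianity of the prior is no longer needed. Suppose that

$$
\theta=\sigma\,v(h),\qquad \sigma\mid h\ \text{ has a nonincreasing density on }(0,\infty),\qquad Y\mid\sigma,h\sim N(\theta,\Gamma). \tag{3}
$$

The shape $h$ is an arbitrary latent variable, $v$ is measurable, and $\Gamma$ is fixed. Half-normal, half-Cauchy, exponential and uniform $(0,a)$ amplitudes all qualify; see [15] for their use as defaults.

**Theorem 2 (Exact Null Validity).** *In model (3), suppose that $\theta^*=0$ and $\Gamma\succeq\Gamma^*$.*

*(i) Let $H$ be an event determined by $h$, with prior probability in $(0,1)$. Let $D$ be its posterior log-odds, and let $F$ be the distribution function of $D$ under $P^*$. Then*

$$
F(b)\,(1-F(a))\ \ge\ e^{\,b-a}\,F(a)\,(1-F(b))\qquad(a<b). \tag{4}
$$

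*Consequently $D$ has the law of a $1$-Lipschitz function of a standard logistic variable, and $\operatorname{Var}^*(D)\le\pi^2/3$.*

*(ii) Let $T$ be a real function of $h$ such that $(\theta,T)$ and $(-\theta,-T)$ have the same prior law. Then*

$$
P^*\{\Pi(T\le0\mid Y)\le\alpha\}\le\alpha\qquad(0<\alpha<1/2).
$$

The proof is in Section C. Since $h$ may contain a model label, part (i) bounds the null variance of the log Bayes factor between any two models of the form (3) with the same $\Gamma$. With fixed amplitudes, that variance can grow without bound in the number of unshared parameters [14].

## 4 Sharpness and Failure Modes

The following examples show the role of each term and assumption. Unless stated otherwise, the truth is zero and all noise covariances equal $I$. We write $e_j$ for the coordinate vectors.

**The bounds have the right form.** Take $N=1$ and $\theta=\xi\sim N(0,v)$. Then $\Pi(\xi\le0\mid Y)=\Phi(-Y\sqrt{v/(1+v)})$, which tends to a uniform variable as $v\to\infty$. Hence the coefficient of $z$ in Theorem 1 is optimal, as are the bounds $\alpha$ and $\pi^2/3$ in Theorem 2.

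Next take $\theta\equiv0$, $\xi\sim N(0,1)$ and $\xi^*=-R$. The posterior tail equals $\Phi(-R)$, so an offset linear in $R$ is necessary. Mixing this prior with a point mass at $\xi=0$ shows that $W_R$ cannot be dropped.

**Symmetry alone is insufficient.** If $\theta=\xi=\pm c$ with equal probability, then $\Pi(\xi\le0\mid Y)=(1+e^{2cY})^{-1}$. This tends to $0$ or $1$ as $c\to\infty$.

**Plug-in hyperparameters fail.** Let $s$ be uniform on $\{1,\dots,N\}$, let $\xi\sim N(0,1)$, and set $\theta=\xi e_s$. Both theorems apply, the second with $\sigma=|\xi|$. Maximizing the marginal likelihood instead gives $\hat s=\arg\max_j|Y_j|$ and the plug-in posterior $N(Y_{\hat s}/2,1/2)$ for $\xi$. At any fixed level, its credible interval excludes zero with probability tending to one as $N\to\infty$.

**Understated noise fails.** Let $\Gamma^*=\kappa^2I$ with any $\kappa>1$, while the model uses $I$. Index the coordinates by $0,\dots,M$, and set

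$$
\theta=\xi\,(ae_0+e_s),\qquad a^2=\kappa^2-1,\qquad \xi\sim N(0,v),\qquad s\ \text{uniform on }\{1,\dots,M\}.
$$

The likelihood of $\xi$ is proportional to $e^{a\xi Y_0}M^{-1}\sum_{j=1}^Me^{\xi Y_j-\kappa^2\xi^2/2}$, and each summand has mean one under $P^*$. Integrate against the prior on each half-line and apply the law of large numbers given $Y_0$. This yields

$$
\Pi(\xi\le0\mid Y)\to\Phi(-a\sqrt v\,Y_0)\qquad(M\to\infty).
$$

As $v\to\infty$, the two-sided false alarm probability tends to one at every level. The condition $\Gamma_s\succeq\Gamma^*$ therefore cannot be relaxed by any fixed factor.

## 5 Application: Error Control for Ensemble Bias Maps

Consider (1) with flat weights and a fixed noise covariance $\Gamma\succeq\Gamma^*$. Put $\delta=\sigma h$, where $\sigma$ is half-normal and $h$ is any independent symmetric process. The Matérn process with a random length-scale used in [1] is one choice of $h$. Flag $x$ when either $\Pi(\delta(x)>0\mid Y)$ or $\Pi(\delta(x)<0\mid Y)$ is at least $1-\alpha$, where $\alpha<1/2$.

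Suppose the ensemble is unbiased. Theorem 2 with $T=\pm h(x)$ shows that each location is flagged with probability at most $2\alpha$. The expected flagged fraction of the map is therefore at most $2\alpha$, for any number and placement of monitors.

Some searches need no correction at all. Partition the map into any finite number of regions. Consider all statements of the form "the bias of largest magnitude occurs only in region $j$, with the given sign." Let $T\in\{-1,1\}$ be the sign in whichever statement holds, and let $T=0$ if none does. Theorem 2 shows that the probability of *any* such statement receiving posterior probability $1-\alpha$ or more is at most $2\alpha$.

## 6 Discussion and Future Work

We have shown that integrating over hyperparameters protects against selection effects in finite samples, however rich the hyperprior. Optimizing over them gives no such protection. The results also connect two components of the uncertainty decomposition in [1]: a guarantee on structural bias that is uniform over priors requires that aleatoric uncertainty not be understated.

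Two questions remain open. First, our proof of Theorem 1 gives a large constant, which we have not optimized, so Theorem 2 is the result to use at conventional levels. We conjecture that the offset in Theorem 1 can be taken to be zero when $R=0$. Second, both theorems use a Gaussian likelihood and do not cover the nonparametric calibration function of the full BNE.

## References

[1] J. Z. Liu, J. Paisley, M.-A. Kioumourtzoglou and B. A. Coull. Accurate uncertainty estimation and decomposition in ensemble learning. *NeurIPS*, 2019.

[2] S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia and D. Shiu. Optimal order simple regret for Gaussian process bandits. *NeurIPS*, 2021.

[3] A. Capone, A. Lederer and S. Hirche. Gaussian process uniform error bounds with unknown hyperparameters for safety-critical applications. *ICML*, 2022.

[4] G. Casella and R. L. Berger. Reconciling Bayesian and frequentist evidence in the one-sided testing problem. *J. Amer. Statist. Assoc.* 82, 1987.

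[5] A. Gelman and F. Tuerlinckx. Type S error rates for classical and Bayesian single and multiple comparison procedures. *Comput. Statist.* 15, 2000.

[6] A. Gelman, J. Hill and M. Yajima. Why we (usually) don't have to worry about multiple comparisons. *J. Res. Educ. Eff.* 5, 2012.

[7] B. Szabó, A. W. van der Vaart and J. H. van Zanten. Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.* 43, 2015.

[8] S. Sniekers and A. W. van der Vaart. Adaptive Bayesian credible sets in regression with a Gaussian process prior. *Electron. J. Stat.* 9, 2015.

[9] J. Rousseau and B. Szabó. Asymptotic frequentist coverage properties of Bayesian credible sets for sieve priors. *Ann. Statist.* 48, 2020.

[10] S. van der Pas, B. Szabó and A. W. van der Vaart. Uncertainty quantification for the horseshoe. *Bayesian Anal.* 12, 2017.

[11] M. G. Low. On nonparametric confidence intervals. *Ann. Statist.* 25, 1997.

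[12] D. M. Kaplan and L. Zhuo. Frequentist properties of Bayesian inequality tests. arXiv:1607.00393.

[13] Z. Yang and T. Zhu. Bayesian selection of misspecified models is overconfident and may cause spurious posterior probabilities for phylogenetic trees. *PNAS* 115, 2018.

[14] O. Oelrich, S. Ding, M. Magnusson, A. Vehtari and M. Villani. When are Bayesian model probabilities overconfident? arXiv:2003.04026.

[15] A. Gelman. Prior distributions for variance parameters in hierarchical models. *Bayesian Anal.* 1, 2006.

[16] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.

[17] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 1955.

[18] B. Helffer and J. Sjöstrand. On the correlation for Kac-like models in the convex case. *J. Stat. Phys.* 74, 1994.

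[19] R. A. Olshen and L. J. Savage. A generalized unimodality. *J. Appl. Probab.* 7, 1970.

[20] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

# Supplementary Material

## A Related Work

**Coverage of GP intervals.** The closest finite-sample result to Theorem 1 is the pointwise bound for a known kernel and a design independent of the noise [2]. Capone et al. [3] allow unknown hyperparameters when the truth is drawn from the hierarchical prior. They note that their method has no direct analogue for a fixed function of bounded RKHS norm. The asymptotic theory in [7–10] treats specific priors and also establishes adaptive sizes of credible sets. Theorem 1 concerns coverage only, but allows every hyperprior and sample size.

**Posterior probabilities as $p$-values.** For a scalar Gaussian mean and a symmetric unimodal prior, validity of the posterior sign probability follows from Casella and Berger [4]. Theorem 2(ii) extends this conclusion to every dimension and to nonlinear odd targets. Sign errors in exchangeable normal models are studied in [5, 6]. Examples of overconfident posterior probabilities appear in [12–14], and [14] already identifies understated noise as one cause.

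**Tools.** Section B uses Prékopa's theorem that marginals of log-concave functions are log-concave [16]. Its use with even functions is in the spirit of Anderson's inequality [17]. The priors in (3) are $1$-unimodal in the sense of [19]. Section C combines the classical derivation of Hardy inequalities from positive supersolutions with a dual form of the Helffer–Sjöstrand variance formula [18].

## B Proof of Theorem 1

Throughout, $c$ and $C$ are positive universal constants that may change from line to line. The standard Gaussian density on $\mathbb R^N$ is $\phi$, and $\mathbb E$ is expectation over $y\sim\phi$.

### B.1 A negative moment bound at the null

For each $s$, let $\pi_s(t,y)$ be the density of $(t,\vartheta+Z)$. Here $(t,\vartheta)$ is centered Gaussian in $\mathbb R\times\mathbb R^N$ with $\operatorname{Var}(t)>0$, and $Z\sim N(0,I)$ is independent of it. Then $\pi_s$ is positive, even and log-concave. Moreover, $\pi_s(t,y)/\phi(y)$ is log-convex in $y$, because it is a mixture of the functions $e^{\langle\vartheta,y\rangle-|\vartheta|^2/2}$.

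For a measurable set $B$ of hyperparameters and an interval $I$, put

$$
m_{B,I}(y)=\int_B\int_I\frac{\pi_s(t,y)}{\phi(y)}\,dt\,\rho(ds).
$$

This function is log-convex, is at most $e^{|y|^2/2}$, and satisfies $m_{B,I}(-y)=m_{B,-I}(y)$. Write $m_B=m_{B,\mathbb R}$, and write $m$ when $B$ is also the whole space. Let $p(y)$ be the posterior probability of $\{t\le0\}$.

**Proposition 3.** *For $0<\tau\le1/4$, we have $\mathbb E\,p^{-(1-2\tau)}\le e^{C/\tau}$.*

Set

$$
a=1-2\tau,\qquad b=1-\tau,\qquad \Psi(B)=\mathbb E\,(m_B/m)^\tau.
$$

The next lemma controls a typical part of any set of hyperparameters and leaves a remainder with smaller $\Psi$.

**Lemma 4.** *If $\rho(B)>0$, there is a measurable $B'\subset B$ such that $\Psi(B')\le2^{-\tau}\Psi(B)$ and*

$$
\mathbb E\Big[\frac{m_{B\setminus B',(0,\infty)}}{m}\,p^{-a}\Big]\le e^{C/\tau}\,\Psi(B).
$$

*Proof of Proposition 3.* Let $B_0$ be the whole space and let $B_{j+1}=B_j'$, stopping if a null set is reached. Then $\Psi(B_j)\le2^{-j\tau}$, so $\bigcap_jB_j$ is $\rho$-null. Summing the bounds gives

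$$
\mathbb E[(1-p)p^{-a}]\le\frac{e^{C/\tau}}{1-2^{-\tau}}.
$$

Add $\mathbb E\,p^{1-a}\le1$ and enlarge $C$. ∎

### B.2 Proof of Lemma 4

We first show that the posterior usually has comparable mass just to the left and just to the right of zero. We then use log-concavity to control the rare data sets on which it does not.

**Step 0: a tilted law.** Put $w=m_B^{-b}m^{-\tau}$, an even log-concave function, and define the probability measure

$$
Q(ds,dt,dy)=\Psi(B)^{-1}1_B(s)\,\pi_s(t,y)\,w(y)\,\rho(ds)\,dt\,dy.
$$

It is invariant under $(t,y)\mapsto(-t,-y)$. Given $y$, it is the posterior conditioned on $s\in B$.

By Prékopa's theorem, the conditional density $q_s$ of $t$ given $s$ is even and log-concave. Rescale $t$ by a positive factor depending on $s$ so that $q_s(0)=1$. This changes nothing in the statement of the lemma. We then have

$$
q_s(t)\le\min\{1,e^{1-2|t|}\}. \tag{5}
$$

Indeed, if $t>0$ and $q_s(t)=e^{-u}$, log-concavity gives $\frac12\ge\int_0^te^{-ur/t}dr\ge t/(1+u)$.

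Let $\eta\in(0,1/8]$ be a width to be chosen later. Define

$$
d_\pm(y)=\eta^{-1}Q(0<\pm t<\eta\mid y),\qquad d=d_++d_-.
$$

These functions are positive, $d_-(y)=d_+(-y)$, and $E_Qd_\pm\le1$. The products $d_\pm m_B$ are log-convex.

For a nonnegative function $F(y)$, put $K_s[F](t)=q_s(t)\,E_Q[F\mid s,t]$. As a function of $t$, this is proportional to $\int\pi_s(t,y)F(y)w(y)\,dy$. Conditioning on $y$ gives

$$
E_Q\Big[\eta^{-1}\int_0^\eta K_s[F](\pm t)\,dt\Big]=E_Q[d_\pm F]. \tag{6}
$$

For $\zeta\ge0$ and $0\le\beta\le b$, the function

$$
(\zeta+d_-)^{-\beta}w=(\zeta m_B+d_-m_B)^{-\beta}\,m_B^{-(b-\beta)}\,m^{-\tau}
$$

is positive and log-concave, and so grows at most exponentially. Thus $K_s[(\zeta+d_-)^{-\beta}]$ is finite, positive and log-concave. The same holds for $K_s[d^{-\beta}]$. The latter is also even and vanishes at infinity, since $d^{-\beta}w$ is even and log-concave, hence bounded.

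Let $r_s=1+E_Q[d\mid s]$, so that $E_Qr_s\le3$. For almost every $s$ there is a point $t_s\in[1/4,4]$ with

$$
q_s(\pm t_s)\ge1/80,\qquad E_Q[d\mid s,t=\pm t_s]\le20r_s. \tag{7}
$$

To see this, note that $[1/4,4]$ has $q_s$-mass greater than $1/5$ by (5). Within it, each condition fails on a set of mass at most $1/20$, the second by Markov's inequality. Symmetry gives the conditions at $-t_s$.

**Step 1: the mass near zero is rarely small.** Let $0<\zeta\le1$. The even log-concave function $K_s[d^{-b}]$ is nonincreasing in $|t|$. For $A\ge1$, (6) therefore gives

$$
E_Q[d^{-b};\,|t|\le A]\le A\,E_Q\,d^{1-b}\le2A.
$$

By (5), $Q(|t|>A)\le e^{1-2A}$. Taking $A=\zeta^{-1/4}$ and using $b\ge3/4$, we get

$$
Q(d<\zeta)\le2A\zeta^b+e^{1-2A}\le C\zeta^{1/2}. \tag{8}
$$

**Step 2: the mass near zero is rarely lopsided.** Let $\mathcal E=\{d_-<d/4\}$ and $J_s=K_s[(\zeta+d_-)^{-b}]$. We have $J_s\le1/\zeta$. Jensen's inequality and (7) give $J_s(-t_s)\ge c/r_s$. Since $\log J_s$ is concave, for almost every $t\in[-\eta,\eta]$,

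$$
J_s'(t)\le\frac{J_s(t)}{t+t_s}\,\log\frac{J_s(t)}{J_s(-t_s)}\le Cr_s\zeta^{-2}.
$$

Here we used $t+t_s\ge1/8$ and $\log u\le u$. Hence $J_s(t)-J_s(t-\eta)\le C\eta r_s\zeta^{-2}$ on $[0,\eta]$, and (6) yields

$$
E_Q\big[(d_+-d_-)(\zeta+d_-)^{-b}\big]\le C\eta\zeta^{-2}.
$$

By the symmetry $y\mapsto-y$, the left side equals

$$
\tfrac12E_Q\Big[(d_+-d_-)\big\{(\zeta+d_-)^{-b}-(\zeta+d_+)^{-b}\big\}\Big].
$$

This integrand is nonnegative. On $\mathcal E\cap\{d\ge\zeta\}$, the mean value theorem bounds it below by $b(d/2)^2(2d)^{-b-1}\ge c\zeta$. Thus $Q(\mathcal E,\,d\ge\zeta)\le C\eta\zeta^{-3}$. Combining this with (8) at $\zeta=\eta^{1/4}$ gives

$$
Q(\mathcal E)\le C\eta^{1/8}. \tag{9}
$$

**Step 3: the remainder $B'$.** Suppressing $s$ from the notation, define the log-concave functions

$$
H_0=K_s[d^{-a}],\qquad H_1=K_s[d_-^{-a}],\qquad H_2=K_s[d_-^{-b}].
$$

Call $s\in B$ *good* if

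$$
r_s\le18,\qquad \eta^{-1}\int_{-\eta}^0H_2(t)\,dt\le6,\qquad Q(\mathcal E\mid s)\le6\,Q(\mathcal E).
$$

Let $B'$ consist of the other points of $B$. By (6), the middle quantity has mean $E_Qd_-^\tau\le1$. Markov's inequality therefore gives $Q(B')\le1/2$. By Jensen's inequality,

$$
\Psi(B')=\Psi(B)\,E_Q\big[Q(B'\mid y)^\tau\big]\le2^{-\tau}\Psi(B).
$$

**Step 4: an integral bound for good $s$.** We show that $\int_0^\infty H_1\le C/\tau$ for a suitable $\eta$.

Put $\lambda=\tau/b\in[\tau,1/3]$, so that $a=b(1-\lambda)$. Hölder's inequality gives, pointwise in $t$,

$$
H_0\le H_1\le H_2^{1-\lambda}q_s^\lambda,\qquad H_1\le4H_0+H_2^{1-\lambda}K_s[1_{\mathcal E}]^\lambda. \tag{10}
$$

By (7) and Jensen's inequality, $H_0(t_s)\ge c_0$ for a universal $c_0\in(0,1)$. Choose $T>t_s$ with $H_0(T)=c_0/16$. Since $H_0$ is even and $q_s\le1$, (10) gives $H_2(-T)\ge(c_0/16)^{3/2}$.

Since $s$ is good, there is a $t_0\in[-\eta,0]$ with $H_2(t_0)\le6$. For $t\in[0,2T]$, the ratio $u=(t-t_0)/(t_0+T)$ lies in $[0,5]$. Concavity gives

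$$
\log H_2(t)\le(1+u)\log H_2(t_0)-u\log H_2(-T)\le C.
$$

Together with (10), this shows that

$$
H_1\le C\quad\text{and}\quad H_2\le C\qquad\text{on }[0,2T]. \tag{11}
$$

By (5), (10) and (11), $c_0/16=H_0(T)\le Ce^{-2\lambda T}$. Hence $T\le C/\tau$.

The function $K_s[1_{\mathcal E}]$ integrates to $Q(\mathcal E\mid s)$, and $T\ge1/4$. By (9), it is at most $C\eta^{1/8}$ at some $t_1\in[T,2T]$. Then (10) and (11) give

$$
H_1(t_1)\le c_0/4+C\eta^{\lambda/8}.
$$

No constant so far depends on $\eta$ or $\tau$. We now fix $\eta=e^{-C_1/\tau}$, with a universal $C_1$ large enough that $\eta\le1/8$ and $H_1(t_1)\le c_0/2$.

We have $H_1(t_s)\ge c_0$ and $0<t_1-t_s\le2T$. Log-concavity therefore forces

$$
H_1(t)\le2^{-(t-t_1)/(2T)}\qquad(t\ge t_1).
$$

With (11), this gives $\int_0^\infty H_1\le CT\le C/\tau$.

**Step 5: conclusion.** Averaging over good $s$ gives $E_Q[d_-^{-a};\,s\notin B',\,t>0]\le C/\tau$. Also $p\ge\eta d_-m_B/m$ and $1-a\ge\tau$. Therefore

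$$
\begin{aligned}
\mathbb E\Big[\frac{m_{B\setminus B',(0,\infty)}}{m}\,p^{-a}\Big]
&\le\eta^{-1}\,\mathbb E\Big[\frac{m_{B\setminus B',(0,\infty)}}{m_B}\,d_-^{-a}\Big(\frac{m_B}{m}\Big)^{\tau}\Big]\\
&=\eta^{-1}\Psi(B)\,E_Q[d_-^{-a};\,s\notin B',\,t>0]\\
&\le e^{C/\tau}\Psi(B).\qquad\blacksquare
\end{aligned}
$$

### B.3 From the null to a general truth

**Reductions.** The upper tail follows from the lower tail by changing the sign of $\xi$. If the compatible set is $\rho$-null, there is nothing to prove. Otherwise

$$
\Pi(\xi\le\xi^*\mid Y)\ge W_R(Y)\,p^*,\qquad p^*=\Pi(\xi\le\xi^*\mid Y,\ s\text{ is $R$-compatible}).
$$

So it suffices to bound the lower tail of $p^*$, and we may assume that every $s$ is compatible.

If $\operatorname{Var}(\xi\mid s)=0$, compatibility forces $\xi^*=0$. For such $s$, replace $\xi$ by an independent standard normal variable. This preserves $R_s$ and can only decrease $p^*$. We may thus assume that every $\Sigma_s$ is invertible.

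Let $\pi_s$ be the density of $(\xi,(\Gamma^*)^{-1/2}Y)$ given $s$. It has the form required in Section B.1 because $\Gamma_s\succeq\Gamma^*$: the excess noise is absorbed into $\vartheta$. Set $t=\xi-\xi^*$ and $y=(\Gamma^*)^{-1/2}(Y-\theta^*)$, so that $y\sim\phi$ under $P^*$. The posterior of $(s,t)$ is proportional to

$$
\pi_s\big(t+\xi^*,\,y+(\Gamma^*)^{-1/2}\theta^*\big)\,\rho(ds)\,dt=e^{-\psi_s(t,y)}\,\pi_s(t,y)\,e^{-R_s^2/2}\rho(ds)\,dt,
$$

where $\psi_s$ is linear and has law $N(0,R_s^2)$ under $\pi_s$.

Apply Section B.1 with the hyperprior $\rho'\propto e^{-R_s^2/2}\rho$, and write $\langle\cdot\rangle$ for the posterior expectation in that centered model. Then

$$
p=\langle1_{t\le0}\rangle,\qquad p^*=\frac{\langle e^{-\psi}1_{t\le0}\rangle}{\langle e^{-\psi}\rangle}.
$$

**Removing the tilt.** Let $0<\tau\le1/5$ and $V=\langle e^{|\psi|/\tau}\rangle\ge1$. Hölder's inequality and $\langle e^{-\psi}\rangle\le V^\tau$ give

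$$
p\le\langle e^{-\psi}1_{t\le0}\rangle^{1-\tau}V^\tau\le(p^*)^{1-\tau}V^{2\tau}. \tag{12}
$$

Under $\pi_s$, the conditional mean of $1/m(y)$ given $\psi_s=u$ is even and log-concave in $u$, by Prékopa's theorem. It is therefore nonincreasing in $|u|$, and its covariance with $e^{|\psi_s|/\tau}$ is nonpositive. This last assertion is trivial if $R_s=0$. Since $\int E_{\pi_s}[1/m]\,\rho'(ds)=1$, we obtain

$$
\mathbb EV=\int E_{\pi_s}\big[e^{|\psi_s|/\tau}/m\big]\,\rho'(ds)\le2e^{R^2/(2\tau^2)}.
$$

By (12), $(p^*)^{-(1-5\tau)}\le V^{2\tau}p^{-(1-4\tau)}$. Using $1-4\tau\le(1-2\tau)^2$, Hölder's inequality and Proposition 3 give

$$
\mathbb E\,(p^*)^{-(1-5\tau)}\le(\mathbb EV)^{2\tau}\big(\mathbb E\,p^{-(1-2\tau)}\big)^{1-2\tau}\le e^{(R^2+C)/\tau}.
$$

For $u\ge5(1+R)$, take $\tau=(1+R)/u$. Markov's inequality gives, with a universal $C_2$,

$$
P^*\{p^*\le e^{-u^2/2}\}\le\exp\{-u^2/2+C_2(1+R)u\}.
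$$

Choose $u=z+(2C_2+5)(1+R)$. The right side is then at most

$$
e^{-(z+2)^2/2}\le(2\pi)^{-1/2}e^{-(z+1)^2/2}\le\Phi(-z).
$$

Since $\Phi(-u)\le e^{-u^2/2}$, the theorem follows. ∎

## C Proof of Theorem 2

Write $Y=(\Gamma^*)^{1/2}y$ with $y\sim\phi$. Let $\mathcal L=\Delta-y\cdot\nabla$ be the Ornstein–Uhlenbeck operator, so that $\phi\,\mathcal Lg=\operatorname{div}(\phi\nabla g)$. We use two standard facts [20]. First, $\{\mathcal Lg:g\in C_c^\infty\}$ is dense in the mean-zero subspace of $L^2(\phi)$. Second, for such $g$,

$$
\mathbb E(\mathcal Lg)^2=\mathbb E\|\nabla^2g\|_F^2+\mathbb E|\nabla g|^2. \tag{13}
$$

**Step 1: marginal likelihoods are supersolutions.** The likelihood ratio of $(\sigma,h)$ against $\theta=0$ is

$$
\ell_\sigma(y)=e^{\sigma\langle u,y\rangle-\sigma^2q/2},\qquad u=(\Gamma^*)^{1/2}\Gamma^{-1}v(h),\qquad q=v(h)^\top\Gamma^{-1}v(h).
$$

Since $\Gamma\succeq\Gamma^*$, we have $|u|^2\le q$. Thus

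$$
\mathcal L\ell_\sigma=(\sigma^2|u|^2-\sigma\langle u,y\rangle)\,\ell_\sigma\le-\sigma\,\partial_\sigma\ell_\sigma.
$$

Integration by parts gives $\int_0^A\mathcal L\ell_\sigma\,d\sigma\le\int_0^A\ell_\sigma\,d\sigma$ for every $A>0$. A nonincreasing density is a mixture of uniform densities on intervals $(0,A)$. Hence the prior expectations $m_1=E[1_H\ell_\sigma]$ and $m_2=E[1_{H^c}\ell_\sigma]$ satisfy

$$
\mathcal Lm_i\le m_i\qquad(i=1,2). \tag{14}
$$

Differentiation under the expectation is valid because each $y$-derivative of $\ell_\sigma$ is bounded on compact sets, uniformly in $(\sigma,h)$. In particular, $D=\log(m_1/m_2)$ is smooth.

**Step 2: a trace inequality.** Let $r$ be a regular value of $D$, and put $\Omega=\{D>r\}$ and $S=\{D=r\}$. For a compactly supported Lipschitz function $\chi$, (14) gives

$$
\begin{aligned}
\phi^{-1}\operatorname{div}(\chi^2\phi\,\nabla\log m_i)
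&=2\chi\nabla\chi\cdot\nabla\log m_i+\chi^2\Big(\frac{\mathcal Lm_i}{m_i}-|\nabla\log m_i|^2\Big)\\
&\le|\nabla\chi|^2+\chi^2.
\end{aligned}
$$

Integrate against $\phi$, over $\Omega^c$ with $i=1$ and over $\Omega$ with $i=2$. The unit normal pointing into $\Omega$ is $\nabla D/|\nabla D|$. Adding the two boundary terms from the divergence theorem gives

$$
\int_S\chi^2|\nabla D|\,\phi\,dS\le\mathbb E\big[|\nabla\chi|^2+\chi^2\big]. \tag{15}
$$

**Step 3: a lower bound on the density of $D$.** For $g\in C_c^\infty$, take $\chi=|\nabla g|$. By (13), the right side of (15) is at most $\mathbb E(\mathcal Lg)^2$. The divergence theorem also gives $\mathbb E[-1_\Omega\mathcal Lg]\le\int_S\chi\phi\,dS$. Therefore

$$
2\,\mathbb E[-1_\Omega\mathcal Lg]-\mathbb E(\mathcal Lg)^2\le\int_S\big(2\chi-\chi^2|\nabla D|\big)\phi\,dS\le\int_S\frac{\phi}{|\nabla D|}\,dS.
$$

By density, the supremum of the left side over $g$ is $\operatorname{Var}(1_\Omega)=F(r)(1-F(r))$.

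Almost every $r$ is regular, by Sard's theorem. The coarea formula now gives, for all $a<b$,

$$
F(b)-F(a)\ge\int_a^b\int_{\{D=r\}}\frac{\phi}{|\nabla D|}\,dS\,dr\ge\int_a^bF(r)(1-F(r))\,dr.
$$

So the monotone function $\operatorname{logit}F$ has derivative at least one almost everywhere on $\{0<F<1\}$. Its increments dominate the integral of its derivative, which proves (4). The cases $F(a)=0$ and $F(b)=1$ are immediate.

By (4), $F^{-1}(\beta')-F^{-1}(\beta)\le\operatorname{logit}\beta'-\operatorname{logit}\beta$ for $0<\beta<\beta'<1$. This gives the Lipschitz representation. The variance bound follows because the standard logistic law has variance $\pi^2/3$. This proves (i).

**Step 4: symmetry.** Append an independent fair coin to $h$, and let $H=\{T<0\}\cup\{T=0,\ \text{heads}\}$. The symmetry assumption gives $m_2(y)=m_1(-y)$. Thus $D$ is odd, and $F(b)\le1/2$ for $b<0$.

Apply (4) with $a=\operatorname{logit}\alpha$ and let $b\uparrow0$. This gives $F(a)/(1-F(a))\le\alpha/(1-\alpha)$, that is,

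$$
P^*\{\Pi(H\mid Y)\le\alpha\}\le\alpha.
$$

Since $\Pi(T\le0\mid Y)\ge\Pi(H\mid Y)$, part (ii) follows. ∎
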